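# The Price of Open-Loop Sounding: Exact Feedback–Training Tradeoffs for Low-Rank Hybrid Millimeter-Wave Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid millimeter-wave channel can be sounded in open loop, in closed loop, or in both directions. We ask how much training each feedback message saves when the SNR is low and low rank is the only structure available. Consider an isotropic rank-$L$ channel with order $n$ antennas at each end, $N\ge L$ radio frequency (RF) chains, and noise variance $\sigma^2$. With a fixed number $R$ of feedback messages, the minimum number of channel uses is $\Theta(n+\sigma^2n^{1/(2R+1)})$. When $R\to\infty$, at any rate, we find the exact constant in the noise-limited regime. Recovering $d$ of the $L$ modes takes

$$(1+o(1))\,\sigma^2L\sqrt{d/N}\;2(2R+1)\sinh\frac{\ln n}{2R+1}$$

channel uses, and the optimal normalized error is a staircase function of the training length. For two-way sounding, the threshold is $2\sigma^2Ld\ln n/N$. The thresholds are attained by growing the beams on fresh directions. The converses hold for all adaptive protocols.

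## I. Introduction

Millimeter-wave links need large arrays to overcome path loss, but the array gain becomes available only after the channel has been learned. Training therefore starts at very low SNR. In a hybrid architecture, the receiver also sees only a few linear combinations of its antennas in each channel use.

Three kinds of sounding have been developed for this setting. Closed-loop methods refine the transmit beams through feedback [2]. Two-way methods use reciprocity [3]–[5]. Zhang, Kim, Love, and Perrins [1] argued for open-loop sounding followed by low-rank reconstruction, with no angular model of the channel. In their simulations it outperformed representative methods of the other two kinds and remained useful at low SNR. That comparison concerns particular algorithms. It leaves a more basic question: *if the best protocol of each kind is used, what does open-loop operation cost, and how much of that cost does each feedback message remove?*

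The closest theory comes from bandit problems, whose normalization corresponds to $\sigma^2\asymp n^2$. Huang et al. [6] used the noisy power method [11] to reduce the sample complexity of low-rank problems from $n^3$ to $n^2$ times logarithmic factors. They also described informally how known coordinates can bootstrap unexplored ones, an idea that our scheme uses. Lattimore and Hao [7] obtained the corresponding rates for bandit phase retrieval. Rajaraman et al. [8] bounded the learning trajectories of ridge bandits by differential inequalities, which are tight up to logarithmic factors for quadratic rewards. Lower bounds on rounds are known for queries to a fixed noisy matrix [9], [10], a model in which repetition does not reduce the noise. To our knowledge, none of this work determines the tradeoff between training and feedback, its leading constant, or its dependence on the RF chains.

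In this paper, we determine all three. One feedback message reduces the training energy from order $n$ to order $n^{1/3}$, and two reduce it to order $n^{1/5}$. With unlimited feedback, a logarithmic energy is necessary and sufficient, and we find its constant. RF chains reduce this constant by $\sqrt N$ in closed loop and by $N$ in two-way sounding.

The converse rests on one observation. Transmit power along the known part of the row space helps to learn the column space, while only the remaining power enlarges the known part of the row space. A determinant potential measures the best way to divide the power between these two purposes.

Section II gives the model and the results. Section III presents the sounding scheme, Section IV proves the matching lower bounds, and Section V concludes.

*Notations.* $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the spectral (or Euclidean), Frobenius, and nuclear norms. The order $\preceq$ is the positive semidefinite order, and $\mathrm j=\sqrt{-1}$. A standard Gaussian matrix has i.i.d. $\mathcal{CN}(0,1)$ entries. Implied constants may depend on every parameter declared fixed, but not on $n$ or $\sigma$.

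## II. System Model

### A. Signal Model

As in [1], the $k$th channel use produces

$$y_k=W_k^H(Hf_k+n_k),\qquad k=1,\dots,K, \tag{1}$$

where $\|f_k\|\le1$ and the noise vectors $n_k\sim\mathcal{CN}(0,\sigma^2I)$ are independent. Without loss of generality, $W_k\in\mathbb C^{N_r\times N}$ has orthonormal columns. The *training energy* is $\mathcal E=K/\sigma^2$.

To express low rank without angular information, we take

$$H=L^{-1/2}AB^H,$$

where $A\in\mathbb C^{N_r\times L}$ and $B\in\mathbb C^{N_t\times L}$ are independent standard Gaussian matrices. Then $E\|H\|_F^2=N_rN_t$, and we define

$$\mathrm{NMSE}=\frac{E\|\widehat H-H\|_F^2}{N_rN_t}.$$

The integers $L\le N$ are fixed. We let $n=\min(N_r,N_t)\to\infty$ with $\max(N_r,N_t)/n$ bounded. The noise level may depend on $n$.

### B. Sounding Protocols

Let $\mathcal F_k$ be generated by $y_1,\dots,y_k$ and an independent random seed. The receiver may always adapt, so $W_k$ is $\mathcal F_{k-1}$-measurable.

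A protocol with $R$ feedback messages has prescheduled times $0=k_0\le k_1\le\dots\le k_{R+1}=K$. For $k_r<k\le k_{r+1}$, the beam $f_k$ is $\mathcal F_{k_r}$-measurable. Messages are thus noiseless and of unlimited size. The case $R=0$ includes the sounding of [1], and $R\ge K-1$ is unrestricted feedback. Let $D_R(K)$ be the infimum of the NMSE over all such protocols and all estimators.

In a *two-way* protocol, both terminals have $N$ RF chains. Each channel use is either (1) or an uplink use, in which $H^H$ replaces $H$. All choices, including the direction, may depend on all earlier observations. Let $D_{\rm tw}(K)$ be the corresponding infimum.

### C. General Statement of Results

Throughout, put

$$m=2R+1,\qquad \Phi_m=2m\sinh\frac{\ln n}{m}=m\left(n^{1/m}-n^{-1/m}\right).$$

Note that $\Phi_m\ge2\ln n$.

**Theorem 1.** Fix $R\ge0$ and $\epsilon\in(0,1)$. The smallest $K$ with $D_R(K)\le\epsilon$ is

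$$\Theta\!\left(n+\sigma^2n^{1/(2R+1)}\right).$$

**Theorem 2.** Suppose that $R\to\infty$, $K/n\to\infty$, and

$$\mathcal E=(\lambda+o(1))\frac{L}{\sqrt N}\,\Phi_m,$$

where $\lambda>0$ is fixed and $\lambda^2\notin\{1,\dots,L\}$. Then

$$D_R(K)\longrightarrow\max\left\{0,\;1-\frac{\lfloor\lambda^2\rfloor}{L}\right\}.$$

**Theorem 3.** Suppose that $K/n\to\infty$ and $\mathcal E=(\lambda+o(1))\,2L\ln n/N$, where $\lambda>0$ is fixed and $\lambda\notin\{1,\dots,L\}$. Then

$$D_{\rm tw}(K)\longrightarrow\max\left\{0,\;1-\frac{\lfloor\lambda\rfloor}{L}\right\}.$$

The limit is attained without any feedback messages.

*Remark 1.* The condition $K/n\to\infty$ says that noise, rather than dimension, limits the training. It holds, for example, if $\sigma^2\ge n$. Relative to unlimited feedback, $R$ messages cost a factor $\sinh(x)/x$, where $x=\ln n/(2R+1)$. Thus $R\sim\ln n$ messages are asymptotically within $4.3\%$ of the optimum.

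*Remark 2.* The threshold for estimating the whole channel is $\mathcal E=2L^{3/2}\ln n/\sqrt N$ with unlimited feedback and $\mathcal E=2L^2\ln n/N$ with two-way sounding. Reciprocity is therefore worth a factor $\sqrt{N/L}$.

## III. Subspace Growing

Fix the number $d\le L$ of modes to be recovered, an accuracy $\theta\in(0,1)$, and $P=1+\theta$.

### A. Subspace Sampling Signals

A *scan* uses a matrix $V$ with $d$ columns at one end of the link, where $V^HV\preceq PxI$ for a known number $x$. It probes $b$ orthonormal DFT beams at the other end, collected in a matrix $U$. We take $b$ to be a multiple of $N$. Any energy $e_0$ can be spent on a pair of beams in $\lceil\sigma^2e_0\rceil$ channel uses, by reducing the power and averaging.

*Receive scan.* The transmitter sends each column of $V/\sqrt{Px}$, while the receiver visits $U$ in groups of $N$ beams. Dividing a total energy $e$ equally gives

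$$Y=\sqrt{\frac{\rho e}{bPx}}\;U^HA\,B^HV+\Xi,\qquad \rho=\frac{N}{dL}. \tag{2}$$

Here $\Xi$ is standard Gaussian and independent of the channel and the past.

*Transmit scan.* The transmitter sends each column of $U$ with energy $e/b$. The receiver applies $V^H$, which is possible because $d\le N$. It adds independent noise to raise the noise covariance from $V^HV$ to $PxI$. Normalizing and taking the conjugate transpose gives (2) with $A$ and $B$ exchanged and with $\rho=1/L$.

*Uplink scan.* In a two-way system, a receive scan can be run in the reverse direction. This gives (2) with $A$ and $B$ exchanged and with $\rho=N/(dL)$.

Each scan takes at most $\sigma^2e+b$ channel uses.

### B. Alternating Scans

Odd steps are receive scans. Even steps are transmit scans, or uplink scans in the two-way version. Let $\rho_i$ be the value of $\rho$ at step $i$, and put

$$\nu=\sqrt{\rho_1\rho_2}=\begin{cases}\sqrt{N/d}\,/L&\text{in closed loop},\\ N/(dL)&\text{in two-way sounding}.\end{cases} \tag{3}$$

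Choose a constant $\Gamma\ge1$ such that, with probability at least $1-\theta$, all singular values of an $L\times d$ standard Gaussian matrix lie in $[\Gamma^{-1},\Gamma]$. Set

$$\chi=\frac{2(\Gamma+1)^2}{\theta},\qquad C_1=\frac{4\Gamma^2}{\theta},\qquad T=\sqrt m\,n^{1/m}.$$

For $m\ge3$, also set $\mu=n^{1/m}m^{-1/(m-2)}$ and $\tau=\mu-\mu^{-1}$.

**Algorithm 1 (Subspace growing).**

1. Let $V_0$ consist of $d$ transmit DFT beams. Put $x_0=1$, $V_{-1}=0$, and $x_{-1}=0$.
2. For $i=1,\dots,2R$:
   - Set $e_1=T$ and $e_i=P\tau/\nu$ for $i\ge2$. Put $g_i=\rho_ie_ix_{i-1}/P$.
   - Let $b_i$ be the least multiple of $N$ that is at least $\chi g_i$.
   - Using $V_{i-1}$, $x_{i-1}$, and energy $e_i$, scan $b_i$ previously unused beams $U_i$. Call the result $Y_i$.
   - Set $V_i=V_{i-2}+\sqrt{g_i/b_i}\,U_iY_i$ and $x_i=x_{i-2}+g_i$. If $V_i^HV_i\preceq Px_iI$ fails, replace $V_i$ by zero.
   - In closed loop, feed back $V_i$ when $i$ is even.
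3. Using $V_{2R}$, run a receive scan over all receive beams. Pad their number to $b=N\lceil N_r/N\rceil$, discard the extra rows, and use energy $C_1bP/(\rho_1x_{2R})$. Let $Q$ be an orthonormal basis for the column space of the result, in antenna coordinates.
4. Send all transmit DFT beams with total energy $dN_t/(\theta N_r)$ and combine with $Q$. Let $\widehat H$ be $Q$ times the resulting unbiased estimate of $Q^HH$.

The closed-loop version uses exactly $R$ messages. The two-way version uses none, since each $V_i$ is computed at the terminal that uses it.

### C. Estimation Error Bound

**Theorem 4.** Fix $d$, $\theta$, and $C_0>0$. If $m\le C_0\ln n$, Algorithm 1 achieves $\mathrm{NMSE}\le1-d/L+3\theta+o(1)$ with

$$K\le\sigma^2\left[(1+\theta)\frac{\Phi_m}{\nu}+O\!\left(\sqrt m\,n^{1/m}\right)\right]+O(n).$$

*Proof.* See Appendix A. ∎

*Remark 3.* DFT beams have constant modulus, and every vector is a linear combination of two constant-modulus vectors [12]. Hence, if $N\ge2d$, Algorithm 1 runs without loss on the phase-shifter architecture of [1]. The lower bounds allow arbitrary beams.

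## IV. Estimation Error Lower Bounds

### A. Preliminaries

Revealing one factor of the channel makes the estimation of the other linear. Define

$$\widehat A_k=E[A\mid\mathcal F_k,B],\qquad \widehat B_k=E[B\mid\mathcal F_k,A].$$

For a unit vector $c\in\mathbb C^L$, let

$$\Lambda_k^A(c)=\frac1{L\sigma^2}\sum_{l\le k}|f_l^HBc|^2\,W_lW_l^H,\qquad
\Lambda_k^B(c)=\frac1{L\sigma^2}\sum_{l\le k}\|W_l^HAc\|^2\,f_lf_l^H.$$

For $\Lambda\succeq0$, write $h(\Lambda)=\operatorname{tr}\Lambda(I+\Lambda)^{-1}$. The matrix $\Lambda(I+\Lambda)^{-1}$ is dominated by both $I$ and $\Lambda$. Therefore every orthogonal projector $\Pi$ satisfies

$$h(\Lambda)\le\operatorname{rank}\Pi+\operatorname{tr}\big((I-\Pi)\Lambda\big). \tag{4}$$

**Lemma 1.** Fix a unit vector $c$. The following statements hold, as do their analogues for $B$.

(a) Given $(\mathcal F_k,B)$, the vector $Ac$ is Gaussian with a covariance $\Sigma$ satisfying $(I+\Lambda_k^A(c))^{-1}\preceq\Sigma\preceq I$.

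(b) $E\|\widehat A_kc\|^2\le E\,h(\Lambda_k^A(c))$.

(c) For $\vartheta\in(0,1)$ and $u>0$, with probability at least $1-e^{-u}$,

$$\|\widehat A_kc\|^2\le\frac{h(\Lambda_k^A(c))}{1-\vartheta}+\frac u\vartheta\qquad\text{for all }k.$$

*Proof.* See Appendix B. ∎

Suppose that $W$ has $N$ orthonormal columns, that $\|f\|\le1$, and that both are $\mathcal F_k$-measurable. Part (a) then gives

$$E\|W^H(A-\widehat A_k)\|_F^2\le NL,\qquad E\|f^H(B-\widehat B_k)\|^2\le L. \tag{5}$$

**Lemma 2.** Every protocol satisfies

$$\mathrm{NMSE}\ge1-\min\left\{\frac{E\|\widehat A_K\|_F^2}{LN_r},\frac{E\|\widehat B_K\|_F^2}{LN_t}\right\}-o(1).$$

Moreover, let $\xi_d$ be the $d$th largest eigenvalue of $\widehat A_K^H\widehat A_K$. If $\xi_d/n\to0$ in probability, then $\mathrm{NMSE}\ge1-(d-1)/L-o(1)$.

*Proof.* Revealing $B$ can only reduce the optimal error. The error is therefore at least $N_rN_t-L^{-1}E\|\widehat A_KB^H\|_F^2$. By Jensen's inequality, $E[\|\widehat A_K\|_F^2\mid B]\le LN_r$. Also $E\big|\|B\|^2-N_t\big|=o(N_t)$. Hence

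$$E\|\widehat A_KB^H\|_F^2\le N_tE\|\widehat A_K\|_F^2+o(N_rN_t).$$

Exchanging the factors completes the first claim.

For the second, use $\|\widehat A_K\|_F^2\le(d-1)\|\widehat A_K\|^2+L\xi_d$. Jensen's inequality gives $E\|\widehat A_K\|^2\le E\|A\|^2=(1+o(1))N_r$. It also shows that $\xi_d/n$ is bounded in $L^2$, so $E\xi_d=o(n)$. ∎

### B. A Fixed Number of Messages

*Proof of Theorem 1.* The upper bound is Theorem 4 with $d=L$ and $3\theta<\epsilon$.

For the lower bound, put $\alpha_r=E\|\widehat A_{k_r}\|_F^2$ and $\beta_r=E\|\widehat B_{k_r}\|_F^2$. For $l\le k_r$, the beam $f_l$ is $\mathcal F_{k_{r-1}}$-measurable and $W_l$ is $\mathcal F_{k_r}$-measurable. Orthogonality and (5) give

$$E\|B^Hf_l\|^2\le\beta_{r-1}+L,\qquad E\|W_l^HA\|_F^2\le\alpha_r+NL.$$

Sum Lemma 1(b) over an orthonormal basis of vectors $c$, and use $h(\Lambda)\le\operatorname{tr}\Lambda$. This yields

$$\alpha_r\le\frac{N\mathcal E}{L}(\beta_{r-1}+L),\qquad \beta_r\le\frac{\mathcal E}{L}(\alpha_r+NL).$$

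Since $\beta_0=0$, we have $\alpha_{R+1}=O((1+\mathcal E)^{2R+1})$. By Lemma 2, $\mathrm{NMSE}\le\epsilon$ requires $\mathcal E=\Omega(n^{1/(2R+1)})$.

Finally, $h(\Lambda_K^B(c))\le\operatorname{rank}\Lambda_K^B(c)\le K$. Thus $\beta_{R+1}\le LK$, and Lemma 2 gives

$$\mathrm{NMSE}\ge1-K/N_t-o(1). \tag{6}$$

Hence $K=\Omega(n)$ as well. ∎

*Remark 4.* Inequality (6) holds for every $N$. It contradicts the assertion in [1, Remark 1] that $K$ can remain bounded when $N$ grows with the arrays. That assertion rests on [1, Lemma 1], which treats the entries of a rank-one matrix $wf^H$ as independent. They are not, since every $2\times2$ minor vanishes. The failure of the restricted isometry property for rank-one measurements is also noted in [14]. Our proofs do not use that property.

### C. Asymptotic Analysis

The preceding recursion counts each unit of energy twice. For the exact constant, we divide it between its two purposes.

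Split the channel uses into $J$ consecutive blocks with deterministic endpoints $k_1,\dots,k_J=K$. From now on, abbreviate $\widehat A_{k_r}$ and $\widehat B_{k_r}$ to $\widehat A_r$ and $\widehat B_r$. We consider two cases:

- The blocks are the feedback rounds, and $\iota(r)=r-1$.
- The blocks are arbitrary, and $\iota(r)=r$.

In either case, the transmit beams of block $r$ are $\mathcal F_{k_{\iota(r)}}$-measurable. Let $\Pi_r$ project onto the column space of $\widehat B_{\iota(r)}$. With sums over block $r$, define

$$S_r=\sigma^{-2}\sum_l\Pi_rf_lf_l^H\Pi_r,\qquad s_r=\operatorname{tr}S_r,\qquad t_r=\sigma^{-2}\sum_l\|(I-\Pi_r)f_l\|^2.$$

Then $s_r+t_r$ is at most the energy of block $r$.

**Lemma 3.** Fix $\kappa>1$. Suppose that $J\to\infty$ and $J,\mathcal E\le n$. Put $\zeta=C(J\mathcal E+J+\ln n)$ for a sufficiently large constant $C$. With probability tending to one, for every $r\le J$,

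$$\widehat A_r^H\widehat A_r\preceq X_r:=\zeta I+\frac{\kappa N}{L}\sum_{q\le r}\widehat B_{\iota(q)}^HS_q\widehat B_{\iota(q)},$$

$$\widehat B_r^H\widehat B_r\preceq Z_r:=\zeta I+\frac{\kappa}{L}\sum_{q\le r}t_q\,\widehat A_q^H\widehat A_q.$$

*Proof.* See Appendix C. ∎

We control these coupled matrices through the potential

$$\Psi(X,Z)=\ln|\det(X+\mathrm jZ)|.$$

**Lemma 4.** Let $X,Z\succ0$ and $D,D'\succeq0$ be $d\times d$ matrices.

(a) $\Psi(X,Z)=\Psi(Z,X)\ge\ln\det X$.

(b) If $\operatorname{tr}(Z^{-1}D)\le p$, then $\Psi(X+D,Z)\le\Psi(X,Z)+d\operatorname{arcsinh}\dfrac{p}{2d}$.

(c) If $X\succ D$, $Z\succ D'$, and $\operatorname{tr}(Z^{-1}D)+\operatorname{tr}(X^{-1}D')\le p\le\frac12$, then

$$\Psi(X,Z)\le\Psi(X-D,Z-D')+\frac p2+p^2.$$

*Proof.* See Appendix D. ∎

*Proof of Theorem 2.* **Achievability.** If $\lambda<1$, take $\widehat H=0$. Otherwise let $d=\min(L,\lfloor\lambda^2\rfloor)$, so that $\lambda>\sqrt d$. Apply Theorem 4 with the largest odd $m'\le\min(m,C_0\ln n)$. We have

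$$\Phi_{m'}\le\big(C_0\sinh(1/C_0)+o(1)\big)\Phi_m,\qquad \sqrt{m'}\,n^{1/m'}=o(\Phi_{m'}).$$

For large $C_0$ and small $\theta$, the scheme therefore fits within $K$ channel uses. Letting $\theta\downarrow0$ gives $\limsup D_R(K)\le1-d/L$.

**Converse.** We may assume that $d=\lfloor\lambda^2\rfloor+1\le L$. With the closed-loop value of $\nu$ in (3),

$$\nu\mathcal E=\big(\lambda/\sqrt d+o(1)\big)\Phi_m,\qquad \lambda/\sqrt d<1.$$

Choose $\kappa>1$ and $\eta>0$ with $\kappa\lambda/\sqrt d<1-\eta$. By Lemma 2, it suffices to show that $\xi_d=o(n)$ on the event in Lemma 3.

Let the columns of $O\in\mathbb C^{L\times d}$ be $d$ leading orthonormal eigenvectors of $\widehat A_J^H\widehat A_J$. Put

$$\gamma=\sqrt{N/d},\qquad \widetilde X_r=\gamma^{-1}O^HX_rO,\qquad \widetilde Z_r=O^HZ_rO.$$

If $M^HM\preceq Z$, then $MZ^{-1}M^H\preceq I$. Applying this with $M=\widehat B_{\iota(r)}O$, and then with $M=\gamma^{-1/2}\widehat A_rO$, gives

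$$\operatorname{tr}\!\big(\widetilde Z_{\iota(r)}^{-1}(\widetilde X_r-\widetilde X_{r-1})\big)\le\kappa d\nu s_r,\qquad
\operatorname{tr}\!\big(\widetilde X_r^{-1}(\widetilde Z_r-\widetilde Z_{r-1})\big)\le\kappa d\nu t_r. \tag{7}$$

The initial potential is $d\ln\zeta+O(1)$. By Lemma 4(a), $\Psi(\widetilde X_J,Z)\ge d\ln(\xi_d/\gamma)$ for every $Z\succ0$.

*Case 1: $R\le\ln^2n$.* Use the $J=R+1$ feedback rounds as blocks. Since $\widehat B_0=0$, we have $\widetilde X_1=\widetilde X_0$. Passing from $(\widetilde X_1,\widetilde Z_0)$ to $(\widetilde X_J,\widetilde Z_{J-1})$ takes $m-1$ alternating updates. Their energies $t_1,s_2,t_2,\dots,s_J$ sum to at most $\mathcal E$. Lemma 4(b), (7), and concavity give

$$\ln\xi_d\le\ln\zeta+O(1)+(m-1)\operatorname{arcsinh}\frac{\kappa\nu\mathcal E}{2(m-1)}. \tag{8}$$

Write $x=\ln n/m$. For large $n$, the argument of $\operatorname{arcsinh}$ is at most $(1-\eta)\sinh x$. The tangent line at $\sinh x$ shows that

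$$\operatorname{arcsinh}\big((1-\eta)\sinh x\big)\le x-\eta\tanh x.$$

Also $\zeta=O(m^2n^{1/m})$, because $2\ln n\le\Phi_m\le mn^{1/m}$. Substituting into (8),

$$\ln(\xi_d/n)\le2\ln m+O(1)-\eta(m-1)\tanh\frac{\ln n}{m}.$$

The magnitude of the last term is $\Omega(\min(m,\ln n))$. Since $m\to\infty$ and $m=O(\ln^2n)$, the right side tends to $-\infty$.

*Case 2: $R>\ln^2n$.* Here $\Phi_m=(2+o(1))\ln n$. Use $J=\lceil\ln^2n\rceil$ blocks of nearly equal length, with $\iota(r)=r$. Each block has energy $O(1/\ln n)$, and $\ln\zeta=O(\ln\ln n)$. Apply Lemma 4(c) and (7) to every block. The quadratic terms sum to $O(1)$, so

$$\ln\xi_d\le\frac{\kappa\nu\mathcal E}{2}+O(\ln\ln n)\le(1-\eta)\ln n+O(\ln\ln n). \tag{9}$$

Again $\xi_d=o(n)$. ∎

### D. Two-Way Sounding

*Proof of Theorem 3.* If $\lambda<1$, take $\widehat H=0$. Otherwise, apply the two-way version of Theorem 4 with $d=\min(L,\lfloor\lambda\rfloor)$ and $m\sim C_0\ln n$. Taking $C_0$ large and $\theta$ small proves achievability as before.

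For the converse, let $d=\lfloor\lambda\rfloor+1\le L$ and $\nu=N/(dL)$. An uplink use exchanges the roles of $A$ and $B$. In units of $1/(L\sigma^2)$, it adds

$$\|W_l^HBc\|^2f_lf_l^H\ \text{ to }\Lambda^A(c),\qquad |f_l^HAc|^2W_lW_l^H\ \text{ to }\Lambda^B(c).$$

Lemmas 1 and 2 hold with these additions and the same proofs.

Use the blocks of Case 2. Define $S_q,s_q,t_q$ from the downlink uses. Define $S_q',s_q',t_q'$ from the uplink uses, projecting onto the column space of $\widehat A_q$. As shown at the end of Appendix C, Lemma 3 holds with increments

$$X_q-X_{q-1}=\frac\kappa L\,\widehat B_q^H(NS_q+t_q'I)\widehat B_q,\qquad
Z_q-Z_{q-1}=\frac\kappa L\,\widehat A_q^H(NS_q'+t_qI)\widehat A_q.$$

Take $\gamma=1$. The two traces in (7) now sum to at most

$$\frac\kappa L\,(Ns_q+dt_q'+Ns_q'+dt_q)\le\kappa d\nu\,(s_q+t_q+s_q'+t_q'),$$

because $d\le N$. The last parenthesis is at most the energy of the block. Thus the first inequality of (9) holds. Since $\nu\mathcal E/2=(\lambda/d+o(1))\ln n$ and $\lambda<d$, taking $\kappa$ close to one gives $\xi_d=o(n)$. Lemma 2 completes the proof. ∎

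## V. Conclusions

When low rank is the only known structure and noise limits the training, open-loop sounding needs a factor of order $n/\ln n$ more training than the best closed-loop protocol. A few feedback messages remove most of the exponent, and a logarithmic number bring the cost within a constant factor of the optimum. For any growing number of messages, and for two-way sounding, we found the limiting optimal NMSE at every normalized training length other than the jump points.

For bounded $R$, our result determines the order but not the leading constant. We have not treated growing $L$ or $N$, or quantized feedback. The converses concern isotropic channels and do not limit methods that exploit a known angular model.

## Appendix A: Proof of Theorem 4

*Resources.* If $m=1$, Step 2 is empty and Step 3 uses energy $O(n)$, as claimed.

Let $m\ge3$. For large $n$,

$$\ln\mu=\frac{\ln n}{m}-\frac{\ln m}{m-2}\ge\frac{\ln n}{2m}\ge\frac1{2C_0}.$$

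Thus $\mu$ is bounded away from one and $\tau\asymp\mu$. The numbers $u_i=x_i/\sqrt{\rho_i}$, with $\rho_0=\rho_2$, satisfy $u_i=u_{i-2}+\tau u_{i-1}$ for $i\ge2$. Consequently,

$$u_i=c_iu_1+c_{i-1}u_0,\qquad c_i=\frac{\mu^i-(-\mu)^{-i}}{\mu+\mu^{-1}}.$$

Since $u_1\asymp T\to\infty$, uniformly for $1\le i\le2R$ we have

$$x_i\asymp g_i\asymp b_i\asymp T\mu^{i-1}.$$

Moreover $\mu^{m-2}=n/T^2$. It follows that

$$x_{2R}\asymp\frac nT,\qquad \sum_ib_i=O(n/T)=o(n),\qquad \sum_ib_i^{-1/4}=O(T^{-1/4})=o(1).$$

There are therefore enough unused beams. The first scan and Steps 3 and 4 use energy $O(T)$. The remaining scans use at most $Pm\tau/\nu\le P\Phi_m/\nu$, because $\mu\le n^{1/m}$. Rounding costs $O(n)$ channel uses. This proves the bound on $K$.

*Growth of the beams.* Put $G=B^HV_0$, which is standard Gaussian. Let $M_i=A$ for odd $i$ and $M_i=B$ for even $i$, and define $\Delta_i$ by

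$$M_i^HV_i=x_i(G+\Delta_i),\qquad \Delta_{-1}=\Delta_0=0.$$

With $F_i=U_i^HM_i$, equation (2) reads

$$Y_i=\sqrt{g_i/b_i}\,F_i(G+\Delta_{i-1})+\Xi_i. \tag{10}$$

The matrix $\Omega_i=[F_i\ \ \Xi_i]$ is standard Gaussian. By Markov's inequality for the squared Frobenius norm,

$$\|\Omega_i^H\Omega_i/b_i-I\|\le b_i^{-1/4} \tag{11}$$

fails with probability at most $(L+d)^2b_i^{-1/2}$. With probability $1-\theta-o(1)$, therefore, (11) holds for every $i$ and the singular values of $G$ lie in $[\Gamma^{-1},\Gamma]$. We work on this event.

Suppose inductively that the earlier $\Delta$'s have norm at most one and that no beam matrix has been replaced by zero. Equations (10) and (11) give

$$\frac{Y_i^HY_i}{b_i}\preceq(1+b_i^{-1/4})\left(1+\frac{(\Gamma+1)^2}{\chi}\right)I\preceq PI$$

for large $n$. Since $U_i^HV_{i-2}=0$, we obtain $V_i^HV_i\preceq P(x_{i-2}+g_i)I=Px_iI$. So $V_i$ is not replaced either. Next,

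$$x_i\Delta_i=x_{i-2}\Delta_{i-2}+g_i\Delta_{i-1}+g_i\left(\frac{F_i^HF_i}{b_i}-I\right)(G+\Delta_{i-1})+\sqrt{\frac{g_i}{b_i}}\,F_i^H\Xi_i.$$

Using $x_i=x_{i-2}+g_i$ and $b_i\le2\chi g_i$,

$$\|\Delta_i\|\le\max\{\|\Delta_{i-1}\|,\|\Delta_{i-2}\|\}+b_i^{-1/4}\big(\Gamma+1+\sqrt{2\chi}\big).$$

The increments sum to $o(1)$. This closes the induction and gives $\|\Delta_{2R}\|=o(1)$, which also holds trivially for $R=0$.

*The estimate.* Step 3 observes $Y=\sqrt{C_1}\,A\widetilde G+\Xi$, where $\widetilde G=G+\Delta_{2R}$. For large $n$, we have $C_1\widetilde G^H\widetilde G\succeq\theta^{-1}I$. With probability tending to one,

$$[A\ \ \Xi]^H[A\ \ \Xi]/N_r=I+o(1),\qquad B^HB/N_t=I+o(1).$$

Since $QQ^H=Y(Y^HY)^{-1}Y^H$, it follows that

$$\frac{\|Q^HA\|_F^2}{N_r}=h(C_1\widetilde G^H\widetilde G)+o(1)\ge d(1-\theta)-o(1).$$

Consequently $E\|Q^HH\|_F^2\ge\big((1-\theta)^2d/L-o(1)\big)N_rN_t$. Step 4 estimates each of the $dN_t$ entries of $Q^HH$ with noise variance $\theta N_r/d$. Hence

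$$E\|\widehat H-H\|_F^2=N_rN_t-E\|Q^HH\|_F^2+\theta N_rN_t,$$

which proves the theorem. ∎

## Appendix B: Proof of Lemma 1

The beams are functions of the seed and earlier observations. The conditional density of $A$ is therefore proportional to

$$\exp\Big(-\|A\|_F^2-\sigma^{-2}\sum_{l\le k}\|y_l-L^{-1/2}W_l^HAB^Hf_l\|^2\Big).$$

This is a complex Gaussian density whose precision dominates the identity. Restricting its quadratic part to $A=ac^H$ gives $a^H(I+\Lambda_k^A(c))a$. Thus, in a basis of $\mathbb C^L$ containing $c$, the diagonal block of the precision belonging to $Ac$ is $I+\Lambda_k^A(c)$. A diagonal block of the inverse of a positive definite matrix dominates the inverse of that block. This proves (a), and in particular

$$\operatorname{tr}(I-\Sigma)\le h(\Lambda_k^A(c)).$$

Part (b) follows from $N_r=E\|\widehat A_kc\|^2+E\operatorname{tr}\Sigma$.

For (c), we use an exponential martingale, in the spirit of self-normalized bounds [13]. The process

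$$\mathcal M_k=(1-\vartheta)^{N_r}E\big[e^{\vartheta\|Ac\|^2}\mid\mathcal F_k,B\big]$$

is a nonnegative martingale with mean one. Let $\varsigma_i\in[0,1]$ be the eigenvalues of $\Sigma$. Gaussian integration gives

$$\mathcal M_k\ge e^{\vartheta\|\widehat A_kc\|^2}\prod_i\frac{1-\vartheta}{1-\vartheta\varsigma_i}
\ge\exp\left(\vartheta\|\widehat A_kc\|^2-\frac{\vartheta}{1-\vartheta}\operatorname{tr}(I-\Sigma)\right).$$

The maximal inequality $\Pr(\sup_k\mathcal M_k\ge e^u)\le e^{-u}$ proves (c).

The same argument applies to $B$ after conjugating the observations. ∎

## Appendix C: Proof of Lemma 3

Choose $\vartheta\in(0,1)$ with $(1+\vartheta)/(1-\vartheta)=\kappa$. Take an $n^{-5}$-net of the unit sphere of $\mathbb C^L$, of size $n^{O(1)}$. With probability tending to one, the following three statements hold.

1. Lemma 1(c) holds for both factors and every $c$ in the net, with $u=O(\ln n)$. This follows from a union bound.
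2. $\|\widehat A_q\|_F^2,\|\widehat B_q\|_F^2\le n^3$ for all $q\le J$. This follows from Markov's inequality and $J\le n$.
3. The total residual satisfies
$$\sigma^{-2}\sum_q\sum_{l\in\text{block }q}\Big(\|f_l^H(B-\widehat B_{\iota(q)})\|^2+\|W_l^H(A-\widehat A_q)\|_F^2\Big)\le J\mathcal E.$$
Indeed, its mean is at most $(N+1)L\mathcal E$ by (5), and $J\to\infty$.

We use the inequality $\|a+b\|^2\le(1+\vartheta)\|a\|^2+(1+\vartheta^{-1})\|b\|^2$. For the factor $A$, bound $h$ by the trace and replace $B$ by $\widehat B_{\iota(q)}$ in block $q$. Statement 3 and $\Pi_q\widehat B_{\iota(q)}=\widehat B_{\iota(q)}$ give

$$h(\Lambda_{k_r}^A(c))\le(1+\vartheta)\frac NL\sum_{q\le r}c^H\widehat B_{\iota(q)}^HS_q\widehat B_{\iota(q)}c+O(J\mathcal E).$$

For the factor $B$, let $\Pi$ project onto the sum of the ranges of $\Pi_1,\dots,\Pi_J$. Its rank is at most $LJ$, and $\|(I-\Pi)f_l\|\le\|(I-\Pi_q)f_l\|$. Inequality (4) is deterministic, so it applies to this random projector. Replacing $A$ by $\widehat A_q$ in block $q$ gives

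$$h(\Lambda_{k_r}^B(c))\le LJ+\frac{1+\vartheta}{L}\sum_{q\le r}t_q\|\widehat A_qc\|^2+O(J\mathcal E).$$

Together with statement 1, these bounds prove both quadratic-form inequalities on the net, with $\zeta-1$ in place of $\zeta$. By statement 2 and $\mathcal E\le n$, the matrices involved, apart from multiples of the identity, have norm $O(n^4)$. Passing from the net to the sphere therefore costs $O(1/n)$. This proves the lemma.

In the two-way case, each $\Lambda$ has terms of both types. For $\Lambda^B$, apply (4) with the same $\Pi$. Treat the terms containing $f_lf_l^H$ as in the second display. For those containing $W_lW_l^H$, use $\operatorname{tr}((I-\Pi)W_lW_l^H)\le N$ and proceed as in the first display. For $\Lambda^A$, do the same with the projector onto the sum of the column spaces of the $\widehat A_q$. The direction of each use is measurable at the end of its block, so the residual bound is unchanged. This gives the increments stated in Section IV-D. ∎

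## Appendix D: Proof of Lemma 4

Applying the same invertible congruence to all the matrices adds a constant to $\Psi$ and preserves the traces in the statement.

(a) Symmetry follows from $(X+\mathrm jZ)^H=-\mathrm j(Z+\mathrm jX)$. For the inequality, normalize $X=I$ and note that $|\det(I+\mathrm jZ)|\ge1$.

(b) Normalize $Z=I$. Then $e^{\Psi(X,I)}=\det(X^2+I)^{1/2}$ is the product of the singular values of $\binom XI$. Replacing $X$ by $X+D$ multiplies this matrix on the left by

$$\begin{pmatrix}I&D\\0&I\end{pmatrix}.$$

If $D$ has eigenvalues $p_1,\dots,p_d$, this multiplier has singular values $\exp(\pm\operatorname{arcsinh}(p_i/2))$. The product of the singular values of $\binom XI$ grows by at most the product of the $d$ largest of these. Hence $\Psi$ grows by at most $\sum_i\operatorname{arcsinh}(p_i/2)$. Concavity and $\sum_ip_i\le p$ give the claim.

(c) Normalize so that $X=\operatorname{diag}(\cos\phi_i)$ and $Z=\operatorname{diag}(\sin\phi_i)$, with $0<\phi_i<\pi/2$. Then $X+\mathrm jZ$ is unitary and $\Psi(X,Z)=0$. Put $M=(X-\mathrm jZ)(D+\mathrm jD')$. We have $\|M\|_*\le\operatorname{tr}D+\operatorname{tr}D'\le p$, and

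$$\operatorname{Re}\operatorname{tr}M=\sum_i\sin\phi_i\cos\phi_i\left(\frac{D_{ii}}{\sin\phi_i}+\frac{D'_{ii}}{\cos\phi_i}\right)\le\frac p2.$$

Therefore

$$\Psi(X-D,Z-D')=\ln|\det(I-M)|=-\operatorname{Re}\sum_{k\ge1}\frac{\operatorname{tr}M^k}{k}\ge-\frac p2-p^2.\qquad∎$$
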